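# When Is a Random Gaussian Network Class-Aware? A Mean Width Threshold for All Depths and Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giryes, Sapiro and Bronstein proposed that networks with random Gaussian weights shrink in-class distances more than out-of-class distances. Gulcu and Güngör showed that a wide ReLU layer does the opposite. We study the question for a Gaussian first layer followed by an arbitrary measurable map. Suppose that a class on the sphere has diameter $\alpha$ and Gaussian mean width $\omega$, and lies at distance $\Delta=R\alpha$ from another class. We prove that the ratio of distance to diameter at the output is at most $(1+\varepsilon)R+C\sqrt R$, except with probability $4\exp(-c\varepsilon\omega^2/\Delta^2)$. Thus, when $\omega\gg\Delta$, no choice of depth, widths, biases or activations improves on the raw data to leading order in $R$. When both classes have mean width much smaller than $\Delta$, one random neuron maps them to two distinct points. We deduce an all-or-nothing law for training. Much less than $\omega^2/\Delta^2$ nats of information gives no leading-order improvement, while a constant multiple of that amount collapses the classes completely.

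**Index Terms.** Random neural networks, class-aware embedding, Gaussian mean width, noise stability, neural collapse.

## I. Introduction

Networks with random weights are used both as initializations and as feature extractors. The paper [1] proposed a geometric explanation for their usefulness: a Gaussian ReLU layer would shrink distances most between points with a small angle, so that classes with distinguishable angles become better separated without training. Gulcu and Güngör [2] found a sign error in the underlying calculation. They showed that large angles suffer the stronger shrinkage, and concluded that Gaussian weights cannot provide a class-aware embedding.

This conclusion is much broader than the calculation supporting it. Another activation, suitable biases, a narrow layer or many layers might still produce the effect described in [1]. If none does, one would like to know how much training is needed to produce it.

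Other results do not decide these questions. Sharp bi-Lipschitz bounds for one ReLU layer are given in [3], and the contraction caused by convolutional layers is studied in [4]. For general networks, the classical expansion of dot-product kernels [5], [6] restricts the *expected* squared output distances. Lower bounds for locality-sensitive hashing [7], [8] restrict the collision probabilities of pairs. Such restrictions do not control the ratio of distances in a realized network. Indeed, Section IV exhibits a network that obeys them and still has an infinite ratio with probability close to one. There are also positive results showing that random layers preserve or create linear separability [9]–[11]. They allow a readout chosen after the weights are seen, and do not assert that classes become tighter.

In this work, we allow an arbitrary map after the Gaussian first layer, and show that the answer is governed by the mean width of a class divided by its distance from the other class. If this quotient is large, the conclusion of [2] extends to every such network, with an exponentially small exceptional probability. If it is small, a class-aware random network exists. To our knowledge, no bound of this kind was known for arbitrary networks.

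The main theorem is stated in Section II and proved in Section III. In Section IV we prove the converse and determine, up to constants, the information that training must supply. Section V discusses the consequences and the limits of the results.

## II. Problem Definition and the Class Separation Result

Throughout, $|\cdot|$ is the Euclidean norm, $\gamma$ is the standard Gaussian measure, and $\Phi$ is the standard normal distribution function. The letters $C,c$ denote positive absolute constants. The matrix $M\in\mathbb R^{m\times n}$ has i.i.d. $N(0,1)$ entries. As in [1], the Gaussian mean width is
$$\omega(K)=\mathbb E\sup_{x,y\in K}\langle g,x-y\rangle,\qquad g\sim\gamma .$$
For unit vectors, the result of [2] reads as follows.

**Theorem (Theorem 1 in [2]).** *If $m$ is sufficiently large in terms of $\delta$ and $\omega(K)$, then with high probability points $x,y\in K$ at angle $\theta$ satisfy*
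$$\Big|\tfrac1m|(Mx)_+-(My)_+|^2-\Big(\tfrac12|x-y|^2-\tfrac{\sin\theta-\theta\cos\theta}{\pi}\Big)\Big|\le\delta .$$

We replace the ReLU by any Borel map $F:\mathbb R^m\to\mathbb R^k$ and consider
$$f(x)=F(Mx).$$
The map $F$ contains the biases, the activations and all later layers. It may be designed with full knowledge of the data. By conditioning, it may also be random, provided that it is independent of $M$.

Let the classes $K,K'\subset\mathbb S^{n-1}$ be compact, and put
$$\alpha=\operatorname{diam}K,\qquad \Delta=\operatorname{dist}(K,K'),\qquad R=\Delta/\alpha,\qquad \omega=\omega(K).$$
Thus $R$ compares the closest inter-class distance with the farthest intra-class distance. We assume $0<\alpha\le\min\{\Delta,\sqrt2\}$. This is the favorable case considered in [1]: angles within $K$ are at most $\pi/2$ and do not exceed the angles between the classes.

**Theorem 1.** *For all $m,n,k$, every Borel map $F$ and every $\varepsilon\in(0,1]$, with probability at least $1-4\exp(-c\varepsilon\omega^2/\Delta^2)$,*
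$$\operatorname{dist}\big(f(K),f(K')\big)\le\Lambda\,\operatorname{diam}f(K),\tag{1}$$
*where*
$$\Lambda=\min\Big\{(1+\varepsilon)R+C\sqrt R,\;\; C\Big(1+\frac{\sqrt k\,\Delta}{\omega}\Big)\Big\}.$$

For infinite classes, the assertion is that (1) holds on a Borel event of the stated probability.

A spherical cap has $\omega\asymp\alpha\sqrt n$, so that $\omega^2/\Delta^2\asymp n/R^2$. A class of $N$ points with mutual distances of order $\alpha$ has $\omega^2/\Delta^2\asymp(\log N)/R^2$.

Both terms in $\Lambda$ are matched by the linear map $f(x)=Mx$ with $m=k$. As $k\to\infty$, its ratio tends to $R$, so the leading coefficient is optimal. For finite $k$, suppose that the diameter and mean width of $K'$ are at most those of $K$. Chevet's inequality [12] bounds both expected output diameters by $\alpha\sqrt k+\omega$. A closest inter-class pair is mapped to distance of order $\Delta\sqrt k$. Hence, with probability at least $0.9$, the ratio is at least $c\min\{R,\sqrt k\Delta/\omega\}-2$.

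## III. Mean Width and Distance Distortion Bounds

The proof has three parts. We first show that a set which contains the projected class with non-negligible probability must contain almost all of a nearby Gaussian cloud, even after a shift of length $c\omega$. We then prove a sharp distortion bound for maps that vary little under such shifts. Finally, we use the first part to show that the second applies to every $F$.

A pair $(Z,Z')$ of jointly Gaussian standard vectors is *$\rho$-correlated* if $\mathbb EZZ'^{T}=\rho I$. We use the following standard facts.

- **Isoperimetry and concentration** [13]. If $\gamma(A)\ge e^{-b}$, the open $u$-neighborhood of $A$ has measure greater than $\Phi(u-\sqrt{2b})$. In particular, two sets of measure at least $e^{-L^2/8}$ contain points at distance less than $L$. Each tail of a $\lambda$-Lipschitz function at distance $u$ from its mean has probability at most $e^{-u^2/2\lambda^2}$.
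- **Hypercontractivity and its reverse** [14], [15]. If $\rho\in[0,1]$, $p=1+\rho$ and $h\ge0$, then $\mathbb Eh(Z)h(Z')\le(\mathbb Eh(Z)^p)^{2/p}$. If $0\le\rho\le1/2$, then $\mathbb P(Z\in A,Z'\in B)\ge\gamma(A)^2\gamma(B)^2$.
- **Majorizing measures** [16]. For a finite centered Gaussian process with $L^2$ distance $d$, the expected maximum is within absolute factors of $\inf\sup_t\sum_{j\ge0}2^{j/2}d(t,T_j)$. The infimum is over subsets of the index set with $|T_0|=1$ and $|T_j|\le2^{2^j}$.

### A. Sets that contain the projected class

The case $\Sigma'=\Sigma$ of the next lemma is Neeman's multidimensional noise stability theorem [17]. We need to allow negative correlations, so we adapt his argument, using stochastic calculus as in [18].

**Lemma 2.** *Let $(Z_i)$ be finitely many jointly Gaussian standard vectors with $\mathbb EZ_iZ_j^T=\Sigma_{ij}I$. Let $(\Gamma_i)$ be jointly Gaussian standard scalars with covariances $\Sigma'_{ij}\ge|\Sigma_{ij}|$. Then, for Borel sets $A_i$,*
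$$\mathbb P(Z_i\in A_i\ \forall i)\le\mathbb P\big(\Gamma_i\le\Phi^{-1}(\gamma(A_i))\ \forall i\big).$$

*Proof.* We may assume $0<\gamma(A_i)<1$. We may also assume that $\Sigma'$ is nonsingular. To see this, replace each variable by $\sqrt{1-\epsilon}$ times itself plus $\sqrt\epsilon$ times independent standard noise. Both sides converge as $\epsilon\to0$, by the $L^2$ continuity of the Ornstein–Uhlenbeck semigroup.

Let $\Psi$ be the distribution function of $\Gamma$, with subscripts denoting derivatives. Then $\Psi_{ij}\ge0$ for $i\ne j$. The density $\psi$ of $\Gamma$ satisfies $\Sigma'\nabla\psi(q)=-q\psi(q)$. Integrating the $i$th equation over the other coordinates gives
$$\sum_j\Sigma'_{ij}\Psi_{ij}(q)=-q_i\Psi_i(q).\tag{2}$$

Write $Z_i=B_i(1)$ for correlated Brownian motions $B_i$, with filtration $\mathcal F_\tau$. For $\tau<1$ put $q_i=\Phi^{-1}(\mathbb P(Z_i\in A_i\mid\mathcal F_\tau))$. Itô's formula gives $dq_i=\langle v_i,dB_i\rangle+\frac12q_i|v_i|^2d\tau$ for adapted vectors $v_i$. By (2), the drift of $\Psi(q)$ is
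$$\frac14\sum_{i\ne j}\Psi_{ij}\Big(2\Sigma_{ij}\langle v_i,v_j\rangle-\Sigma'_{ij}\big(|v_i|^2+|v_j|^2\big)\Big)\le0 .$$
Thus $\Psi(q)$ is a bounded nonnegative supermartingale. As $\tau\to1$, it tends to $1$ on the event that all $Z_i\in A_i$. Fatou's lemma finishes the proof. ∎

Now let $K$ be finite and fix $x\in K$. For $t\in T=K\setminus\{x\}$, put
$$h_t=\langle t,x\rangle,\qquad a_t=t-h_tx .$$
Then $1-\alpha^2/2\le h_t<1$ and $0<|a_t|\le\alpha$. Given $Mx=z$, we have $Mt=h_tz+Ma_t$. This formula defines a conditional law $\mathbb P_z$ for *every* $z\in\mathbb R^m$. Under it, $Mt$ has law
$$P_t(z,\cdot)=N\big(h_tz,(1-h_t^2)I\big).$$
Let $\pi$ be the law of the maximizer of $\langle g,a_t\rangle$ over $T$, and set $Q=\sum_t\pi(t)P_t$.

**Lemma 3.** *There are absolute constants $C_0,c_1,c_2$ with the following property. Suppose $\omega\ge C_0\alpha$, and put $\ell=c_1\omega$ and $\kappa_0=e^{-c_2\omega^2/\alpha^2}$. If a Borel set $A$ satisfies $\mathbb P_z(Mt\in A\ \forall t\in T)>\kappa_0$, then*
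$$Q(z',A)\ge1-\kappa_0\qquad\text{whenever }|z'-z|\le\ell .$$

*Proof.* We have $t-x=a_t-(1-h_t)x$ and $1-h_t\le\alpha$. Therefore $\mathbb E\max_T\langle g,a_t\rangle\ge\omega/2-2\alpha\ge\omega/4$. Define
$$S=\{t\in T:\ |a_t|\,\Phi^{-1}(P_t(z,A))\le2\ell\}.$$
We claim that $\pi(S)\le2e^{-\omega^2/(512\alpha^2)}$.

Suppose otherwise. The maxima of $\langle g,a_t\rangle$ over $S$ and over $T$ are $\alpha$-Lipschitz, and they coincide with probability at least $\pi(S)$. Concentration at distance $\omega/16$ gives
$$\mathbb E\max_S\langle g,a_t\rangle\ge\omega/8 .$$

Let $\Sigma_{st}=\langle a_s,a_t\rangle/(|a_s||a_t|)$. Let $\Gamma$ have covariance $\Sigma'_{st}=(1+\Sigma_{st}^2)/2$, which is positive semidefinite and at least $|\Sigma_{st}|$. Then
$$\mathbb E\big(|a_s|\Gamma_s-|a_t|\Gamma_t\big)^2=(|a_s|-|a_t|)^2+|a_s||a_t|(1-\Sigma_{st}^2)\ge\tfrac12\min_\pm|a_s\pm a_t|^2 .$$
Take subsets $S_j\subset S$ supplied by the majorizing measure theorem for the process $|a_t|\Gamma_t$. For the linear process on $\{\pm a_t:t\in S\}$, use $\{\pm a_s:s\in S_j\}$ at level $j+1$ and any one point at level $0$. This yields
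$$\omega/8\le C\big(\alpha+\mathbb E\max_S|a_t|\Gamma_t\big).$$
For $C_0$ large, the last expectation is at least $c_3\omega$ with $c_3$ absolute. Choose $c_1=c_3/4$. Lemma 2, applied to the vectors $Ma_t/|a_t|$, now gives
$$\mathbb P_z(Mt\in A\ \forall t\in S)\le\mathbb P\big(\max_S|a_t|\Gamma_t\le2\ell\big)\le e^{-c_3^2\omega^2/(8\alpha^2)}.$$
For $c_2$ small this contradicts the hypothesis, proving the claim.

By the Neyman–Pearson lemma, translating a standard Gaussian by a vector of length $u$ changes $\Phi^{-1}$ of the measure of a set by at most $u$. Hence $P_t(z',A)\ge\Phi(\ell/\alpha)$ for $t\notin S$. Averaging over $\pi$ proves the lemma, for $c_2$ small and $C_0$ large. ∎

### B. Distance distortion of stable maps

For $L,\sigma>0$, call $F$ *$(L,\sigma)$-stable* on a Borel set $G$ if
$$|F(z)-F(z')|\le\sigma\qquad\text{for all }z,z'\in G\text{ with }|z-z'|\le L .$$
Put $\kappa=e^{-L^2/8}$. For a $\rho$-correlated pair, define
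$$p_\rho(d)=\mathbb P\big(Z,Z'\in G,\ |F(Z)-F(Z')|\le d\big),$$
$$\bar p_\rho(d)=\mathbb P\big(Z,Z'\in G,\ |F(Z)-F(Z')|> d\big).$$

Stability has two immediate consequences. The first is a bound on Gromov's observable diameter; see [13]. Suppose $\gamma(G)>\kappa$. For a $1$-Lipschitz function $\varphi$ on $\mathbb R^k$, let $q(\varphi)$ be the least $q$ with $\gamma\{z\in G:\varphi(F(z))>q\}\le\kappa$. The part of $G$ where $\varphi(F)\ge q(\varphi)$ has measure at least $\kappa$. Isoperimetry therefore gives
$$\gamma\{z\in G:\varphi(F(z))<q(\varphi)-\sigma\}\le\kappa.\tag{3}$$
Second, $Z$ and $Z'$ are $1$-Lipschitz functions of one standard Gaussian vector in $\mathbb R^{2m}$. The same argument shows, for every $\rho\in[-1,1]$, that
$$p_\rho(d)\ge\kappa\quad\Longrightarrow\quad\bar p_\rho(d+2\sigma)\le\kappa.\tag{4}$$

The next lemma turns a rare event for a near pair into a typical bound for a far pair, with no loss in the leading coefficient.

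**Lemma 4.** *Let $F$ be $(L,\sigma)$-stable on $G$. Suppose that $p_{1-\eta}(d)\ge e^{-b}$, where $0<\eta\le1$, $b\ge1$ and $\xi:=b/(\eta L^2)\le c$. Let either $\rho=0$, or $\rho\in[-1,0)$ and $\gamma(G)\ge1-L^{-2}$. Then*
$$\bar p_\rho\Big((1+C\xi)\sqrt{\tfrac{1-\rho}{\eta}}\;d+C\sigma\Big)\le\kappa .$$

*Proof.* For $c$ small, the hypotheses imply
$$8\kappa e^{2b}\le L^{-2}\le\xi.\tag{5}$$

*Centering.* Write $D(v)=q(|\cdot-v|)$, and choose $v_0$ with $D(v_0)\le\inf_vD(v)+\sigma$. Let
$$A=\{z\in G:|F(z)-v_0|\le D(v_0)\}.$$
Then $\gamma(G\setminus A)\le\kappa$ and $\gamma(A)-\kappa\ge e^{-b}/2$. Translate the target so that $\int_AF\,d\gamma=0$, and put $D=D(0)$. The origin lies in the ball defining $A$, so
$$|F|\le2D(v_0)\le B:=2(D+\sigma)\quad\text{on }A.$$

For a unit vector $e$, let $q=q(\langle e,\cdot\rangle)$. If $q\ge\sigma$, then (3) and the centering give $0\ge(q-\sigma)(\gamma(A)-\kappa)-B\kappa$. Thus $q\le\sigma+\xi B$ in all cases.

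Set $\lambda=L^2/(8B^2)$. For independent standard vectors $X,Y$, conditioning on $X$ gives
$$J:=\mathbb E\,1_A(X)1_A(Y)e^{\lambda\langle F(X),F(Y)\rangle}\le e^{\lambda B(\sigma+\xi B)}+\kappa e^{\lambda B^2}\le2e^{\lambda B(\sigma+\xi B)}.\tag{6}$$

*An exponential inequality.* Let $g$ be standard Gaussian in $\mathbb R^k$, and define
$$H_g(z)=1_A(z)\exp\Big(\sqrt\lambda\langle g,F(z)\rangle-\tfrac\lambda2|F(z)|^2\Big),\qquad W_g=\int H_g\,d\gamma .$$
Then $\mathbb EW_g\le1$ and $\mathbb EW_g^2=J$. Put $p=2-\eta$, and let $(Z,Z')$ be $(1-\eta)$-correlated. Apply hypercontractivity to $H_g^{1/p}$, and then Hölder's inequality in $g$. Since $2/p=1+\eta/p\in(1,2]$, we obtain
$$\mathbb E\,H_g(Z)^{1/p}H_g(Z')^{1/p}\le\mathbb EW_g^{2/p}\le J^{\eta/p}.$$
Evaluating the expectation over $g$ on the left gives
$$\mathbb E\,1_A(Z)1_A(Z')\exp\Big(\frac{\lambda}{2p^2}\Big[\eta|F(Z)|^2+\eta|F(Z')|^2-|F(Z)-F(Z')|^2\Big]\Big)\le J^{\eta/p}.\tag{7}$$

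By the hypothesis and (3), there is an event of probability at least $e^{-b}-4\kappa\ge e^{-b}/2$ on which both points lie in $A$, both images have norm at least $D-\sigma$, and the images are within $d$ of each other. Restrict (7) to this event, use (6), and take logarithms. We get
$$2(D-\sigma)_+^2\le\frac{d^2}{\eta}+C\xi B^2+4B\sigma .$$
Since $B=2(D+\sigma)$ and $\xi$ is small, this quadratic inequality implies $\sqrt2D\le(1+C\xi)d/\sqrt\eta+C\sigma$. Moreover,
$$V^2:=\frac1{\gamma(A)}\int_A|F|^2d\gamma\le D^2+\frac{\kappa B^2}{\gamma(A)}\le D^2+\xi B^2 .$$
Consequently
$$\sqrt2\,V\le(1+C\xi)\,d/\sqrt\eta+C\sigma.\tag{8}$$

*The far pair.* Let $(X,Y)$ now be $\rho$-correlated. If $\rho=0$, the conditional mean of $|F(X)-F(Y)|^2$ given $X,Y\in A$ equals $2V^2$.

If $\rho<0$, expand the centered function $1_AF$ in Hermite polynomials. Since $1-\rho^j\le1-\rho$ for $j\ge1$,
$$\mathbb E\,1_A(X)1_A(Y)|F(X)-F(Y)|^2\le2(1-\rho)V^2 .$$
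In this case we also have $\mathbb P(X,Y\in A)\ge1-4\xi$.

In both cases the conditional mean is at most $2(1-\rho)(1+C\xi)V^2$. By Markov's inequality, the squared distance is at most $1+\xi$ times this bound with conditional probability at least $\xi/2$. The unconditional probability is at least $\xi e^{-2b}/8\ge\kappa$. Now (4) and (8) give the conclusion. ∎

Lemma 4 requires $L^2\gg1/\eta$. We remove this requirement by passing through intermediate scales.

**Proposition 5.** *Let $F$ be $(L,\sigma)$-stable on $G$, with $\gamma(G)\ge1-L^{-2}$. Let $1\le b\le cL^2$ and $\rho\in[-1,0]$.*

*(a) If $0<\eta\le1$ and $p_{1-\eta}(d)\ge e^{-b}$, then*
$$\bar p_\rho\Big(\big(1+\tfrac{Cb}{L^2}\big)\sqrt{\tfrac{1-\rho}{\eta}}\;d+C\sigma\eta^{-1/4}\Big)\le\kappa .$$

*(b) We have $\bar p_\rho\big(C\sigma(1+\sqrt k/L)\big)\le C\sqrt\kappa$.*

*Proof.* (a) Let $\eta_0=\eta$, and let $\eta_1$ be the power of two in $[\sqrt\eta,2\sqrt\eta)$. Continue with $\eta_{j+1}=2\eta_j$ until $\eta_N=1$. The numbers
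$$\xi_j=\frac{2b\,\eta_{j+1}^2}{\eta_jL^2},\qquad0\le j<N,$$
have sum at most $16b/L^2$.

Start from $d_0=d$. Suppose that $p_{1-\eta_j}(d_j)\ge e^{-b}$ and $j+1<N$. Represent both members of the pair in the form
$$\sqrt{1-\eta_{j+1}}\,U+\sqrt{\eta_{j+1}}\,\widetilde Z,$$
with a common standard vector $U$. Given $U$, the variables $\widetilde Z$ have correlation $1-\eta_j/\eta_{j+1}$, and $F$ is $(L/\sqrt{\eta_{j+1}},\sigma)$-stable in these variables. Making them independent produces a $(1-\eta_{j+1})$-correlated pair.

For $U$ in a set of probability at least $e^{-2b}$, the event defining $p_{1-\eta_j}(d_j)$ has conditional probability at least $e^{-2b}$. For these $U$, the conditional measure of $G$ is at least $e^{-2b}$, and Lemma 4 applies with $\rho=0$ and $\xi=\xi_j$. Therefore
$$p_{1-\eta_{j+1}}(d')\ge e^{-2b}(e^{-4b}-\kappa)\ge\kappa,\qquad d'=(1+C\xi_j)\sqrt{\eta_{j+1}/\eta_j}\;d_j+C\sigma .$$
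Set $d_{j+1}=d'+2\sigma$. By (4),
$$p_{1-\eta_{j+1}}(d_{j+1})\ge1-2L^{-2}-\kappa\ge e^{-b}.$$
The induction thus continues, with
$$\frac{d_{j+1}}{\sqrt{\eta_{j+1}}}\le(1+C\xi_j)\frac{d_j}{\sqrt{\eta_j}}+\frac{C\sigma}{\sqrt{\eta_{j+1}}}.$$
At the last step, apply Lemma 4 directly to $\eta_{N-1}$, $d_{N-1}$ and the given $\rho$. The claim follows from $\prod_j(1+C\xi_j)\le1+C'b/L^2$ and $\sum_{j\ge1}\eta_j^{-1/2}\le C\eta^{-1/4}$.

(b) For every unit vector $e$, (3) gives
$$\mathbb P\big(Z,Z'\in G,\ \langle e,F(Z)-F(Z')\rangle>\sigma\big)\le2\kappa .$$
Take $e=g/|g|$ uniform on the sphere, and put $u=\min\{1/2,L/(8\sqrt k)\}$. The conditions $g_1\ge2u\sqrt k$ and $\sum_{i>1}g_i^2\le2k$ imply $e_1\ge u$. Hence
$$\mathbb P(e_1\ge u)\ge ce^{-4u^2k}\ge c\sqrt\kappa .$$
Averaging over $e$ yields $c\sqrt\kappa\,\bar p_\rho(\sigma/u)\le2\kappa$. ∎

### C. Proof of Theorem 1

Choose $x,x'\in K$ with $|x-x'|=\alpha$, and $y\in K'$ with $\operatorname{dist}(y,K)=\Delta$. Then
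$$\Delta\le|x-y|\le\Delta+\alpha\le2\Delta .$$
We will prove $|f(x)-f(y)|\le\Lambda\operatorname{diam}f(K)$. It suffices to do so for a finite subset of $K$ that contains $x,x'$ and has at least half the mean width. We therefore assume that $K$ is finite, keeping the value of $\Delta$.

With $\ell$ and $\kappa_0$ as in Lemma 3, put
$$L=\frac{\ell}{6\Delta},\qquad\kappa=e^{-L^2/8},\qquad b=c_4\varepsilon L^2,\qquad\delta=e^{-b}.$$
The small absolute constant $c_4$ is chosen last. We show that the failure probability is at most $4\delta$.

This is trivial if $b<1$, so assume $b\ge1$. Then $L^2\ge1/c_4$ is large, and in particular $\omega\ge C_0\alpha$. Also $\kappa_0\le e^{-cL^2}$. For $c_4$ small, each of the finitely many errors of the form $Ce^{-cL^2}$ below is at most $\min\{\delta^5/4,L^{-2}\}$.

*Step 1: a local scale.* Fix $\vartheta>0$. Let $\mathcal D$ be the least positive multiple of $\vartheta$ that is at least $\operatorname{diam}f(K)$. Let $r(z)$ be the least positive multiple of $\vartheta$ with $\mathbb P_z(\mathcal D\le r(z))\ge\delta$. The function $r$ is finite and Borel, and
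$$\mathbb P\big(\mathcal D<r(Mx)\big)\le\delta.\tag{9}$$
Define $A_z=\{v:|F(v)-F(z)|\le r(z)\}$. Under $\mathbb P_z$, this set contains the projected class with probability at least $\delta$. Lemma 3 gives
$$Q(z',A_z)\ge1-\kappa_0\qquad\text{if }|z-z'|\le\ell.\tag{10}$$
We also have $Q(z',A_{z'})\ge1-\kappa_0$, so the two sets intersect. Consequently
$$|F(z)-F(z')|\le r(z)+r(z')\qquad\text{if }|z-z'|\le\ell.\tag{11}$$

*Step 2: localization.* The function $r$ can vary greatly, so we condition on an auxiliary center. Put
$$\rho_1=\langle x,x'\rangle,\qquad\rho_2=\langle x,y\rangle,\qquad\rho_0=\max\{\rho_2,0\},$$
$$\nu=\sqrt{1-\rho_0},\qquad\eta=\frac{1-\rho_1}{\nu^2},\qquad\rho=\min\{\rho_2,0\}.$$
Our assumptions give $\rho_1\ge\rho_0$, $0<\eta\le1$, $\nu\le2\Delta$ and
$$\sqrt{(1-\rho)/\eta}=|x-y|/\alpha\le R+1.\tag{12}$$

Let $U$ be standard Gaussian. A *local pair of correlation $h$* is
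$$\big(\sqrt{\rho_0}\,U+\nu Z,\ \sqrt{\rho_0}\,U+\nu Z'\big),$$
where $(Z,Z')$ is $h$-correlated and independent of $U$. Unconditionally, it is $(\rho_0+\nu^2h)$-correlated. Given $U=u$, each member has law $\gamma_u=N(\sqrt{\rho_0}u,\nu^2I)$.

Let $(X,X')$ and $(X,Y)$ be local pairs of correlations $1-\eta$ and $\rho$, with $X'$ and $Y$ independent given $(U,X)$. These pairs have the laws of $(Mx,Mx')$ and $(Mx,My)$, respectively. In particular, the event
$$\mathcal N=\{|F(X)-F(X')|\le r(X)\}$$
satisfies $\mathbb P(\mathcal N\mid X)\ge\delta$.

Let $s(u)$ be the least positive multiple of $\vartheta$ for which
$$\mathbb P\big(\mathcal N,\ r(X)\le s(u)\mid U=u\big)\ge\delta^5,\tag{13}$$
with $s(u)=\infty$ if there is none. Then
$$\mathbb P\big(\mathcal N,\ r(X)<s(U)\big)\le\delta^5.\tag{14}$$

*Step 3: stability on a set of almost full measure.* Let $\phi(v)$ minimize $r$ on the open ball of radius $\ell/3$ about $v$. To make this choice Borel, list a countable dense subset of each set $\{r\le j\vartheta\}$. Take the first listed point in the ball, for the least possible $j$.

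Draw $t\sim\pi$ independently of $U$, and let $(V,V')$ be a local pair of correlation $(h_t-\rho_0)/\nu^2\in[0,1]$. The law of $V$ given $V'$ is $Q(V',\cdot)$. By (10),
$$\mathbb P\big(V\notin A_{\phi(V')}\big)\le\kappa_0 .$$
If $s(u)<\infty$, then $\gamma_u\{r\le s(u)\}\ge\delta^5$. Since $\ell/(3\nu)\ge L$ and $\sqrt{10b}\le L/2$, isoperimetry gives
$$\mathbb P\big(r(\phi(V'))>s(u)\mid U=u\big)\le\kappa .$$
Thus the event
$$\mathcal H=\{V\in A_{\phi(V')},\ r(\phi(V'))\le s(U)\}$$
fails with probability at most $\kappa_0+\kappa$. Using the explicit Gaussian conditional laws, define
$$G_u=\{v:\ \mathbb P(\mathcal H\mid U=u,V=v)>1/2\}.$$
Put $\kappa_1=\sqrt{2\kappa_0+2\kappa}$, and call $u$ *regular* if $\gamma_u(G_u)\ge1-\kappa_1$. Two applications of Markov's inequality show that $U$ is regular except with probability $\kappa_1$.

Suppose that $s=s(u)<\infty$, and take $v_1,v_2\in G_u$ with $|v_1-v_2|\le\ell/3$. Couple the two conditional versions $V_1',V_2'$ of $V'$ by using the same $t$ and the same Gaussian noise. Then $|V_1'-V_2'|\le\ell/3$, and hence $|\phi(V_1')-\phi(V_2')|\le\ell$.

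With positive probability, $\mathcal H$ holds for both versions. For such an outcome, (11) gives
$$|F(v_1)-F(v_2)|\le s+2s+s=4s .$$
Therefore, in the standardized coordinates of $\gamma_u$, the map $F$ is $(L,4s)$-stable on $G_u$.

*Step 4: the far distance.* Let $u$ be regular with $s=s(u)<\infty$. By (13), in these coordinates,
$$p_{1-\eta}(s)\ge\delta^5-2\kappa_1\ge e^{-6b}.$$
Apply Proposition 5 with $d=s$, $\sigma=4s$ and $6b$ in place of $b$. By (12) and $R\ge1$, the smaller of its two distance bounds is at most $\Lambda s$ when $c_4$ is small. Adding the probabilities that $U$ is irregular or that $X$ or $Y$ falls outside $G_U$, we get
$$\mathbb P\big(|F(X)-F(Y)|>\Lambda s(U)\big)\le3\kappa_1+C\sqrt\kappa\le\delta^5 .$$
Let $\mathcal E=\{|F(X)-F(Y)|>\Lambda r(X)\}$. Together with (14), this gives
$$\mathbb P(\mathcal N\cap\mathcal E)\le2\delta^5.\tag{15}$$

*Step 5: removing the event $\mathcal N$.* If $\rho_2<0$, then $X'$ and $Y$ are independent given $X$. Otherwise their conditional correlation is
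$$\frac{\rho_2(1-\rho_1)}{\sqrt{(1-\rho_1^2)(1-\rho_2^2)}}\le\frac{\rho_2}{1+\rho_2}\le\frac12 .$$
By independence or reverse hypercontractivity, $\mathbb P(\mathcal N\cap\mathcal E\mid X)\ge\delta^4$ whenever $\mathbb P(\mathcal E\mid X)\ge\delta$. By (15), such values of $X$ have probability at most $2\delta$. Hence $\mathbb P(\mathcal E)\le3\delta$.

The event $\mathcal E$ depends only on $(X,Y)$, which has the law of $(Mx,My)$. Using (9), we conclude that
$$\mathbb P\Big(|f(x)-f(y)|>\Lambda\big(\operatorname{diam}f(K)+\vartheta\big)\Big)\le4\delta .$$
Letting $\vartheta\downarrow0$ proves Theorem 1. ∎

## IV. Class Collapse and the Training Bound

Say that $f$ *collapses* the classes if it is constant on each of $K$ and $K'$, with two different values. This is the exact form of the within-class collapse observed in trained networks [19]. It violates (1) for every finite $\Lambda$.

For the converse we use the hash function of Datar, Immorlica, Indyk and Mirrokni [20],
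$$f_\tau(x)=\Big\lfloor\frac{\langle g,x\rangle+\beta}{\tau}\Big\rfloor,$$
where $\beta$ is uniform on $[0,\tau]$ and independent of $g$. This is one Gaussian neuron with a staircase activation.

**Theorem 6.** *Suppose $\omega(K')\le\omega$.*

*(a) For $\tau=\sqrt{\omega\Delta}$, the map $f_\tau$ collapses the classes with probability at least $1-3\sqrt{\omega/\Delta}$.*

*(b) If both diameters are at most $\Delta/16$ and $\tau=16\omega+\Delta$, then $f_\tau$ collapses the classes with probability at least $\exp(-C(1+\omega^2/\Delta^2))$.*

*Proof.* Let $O(g)$ be the sum of the oscillations of $\langle g,\cdot\rangle$ on $K$ and on $K'$. Then $\mathbb EO(g)\le2\omega$. Given $g$, the probability that $f_\tau$ is nonconstant on one of the classes is at most $O(g)/\tau$. Let $x\in K$ and $y\in K'$ be a closest pair. Their outputs differ whenever $|\langle g,x-y\rangle|\ge\tau$.

In (a), the failure probability is therefore at most $2\omega/\tau+\tau/\Delta$.

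For (b), write $g=\zeta(x-y)/\Delta+g^\perp$, with $\zeta$ standard normal and independent of $g^\perp$. Jensen's inequality gives $\mathbb EO(g^\perp)\le2\omega$. Hence $O(g^\perp)\le4\omega\le\tau/4$ with probability at least $1/2$.

Independently, $\zeta\in[\tau/\Delta,2\tau/\Delta]$ with probability at least $ce^{-2\tau^2/\Delta^2}$. On these two events, $x$ and $y$ have different outputs, and $O(g)\le\tau/2$. Collapse then occurs with probability at least $1/2$ over $\beta$. ∎

Keeping finitely many steps and replacing the jumps by steep ramps loses an arbitrarily small amount of probability. The staircase can therefore be replaced by a finite ReLU layer.

Part (a) shows that the threshold $\omega\asymp\Delta$ is correct. Part (b) shows that, for fixed $\varepsilon$, the exponent in Theorem 1 is optimal up to a constant. This exponent also measures the cost of training.

For fixed classes, a training procedure produces a joint law $P_{M,W}$ of the first layer and of the remaining parameters $W$. The network is $f(x)=F_W(Mx)$, where $F_W(z)$ is jointly Borel. Define
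$$\mathcal I=\mathrm{KL}\big(P_{M,W}\,\|\,\gamma\otimes P_W\big)=\mathrm{KL}(P_M\|\gamma)+I(M;W).$$
If the first layer is frozen and $W$ is described by $B$ bits, then $\mathcal I\le B\log2$. If the best of $N$ random networks is selected, as in the screening method discussed in [1], then $\mathcal I\le\log N$.

**Corollary 7.** *Every training procedure violates (1) with probability at most*
$$\frac{C(\mathcal I+1)\Delta^2}{\varepsilon\,\omega^2}.$$
*Under the assumptions of Theorem 6(b), some procedure with $\mathcal I\le C(1+\omega^2/\Delta^2)$ collapses the classes with probability one.*

*Proof.* Consider the exceptional event in the proof of Theorem 1, which is jointly Borel in $(M,W)$. Let $q$ be its probability under $P_{M,W}$, and $p$ its probability under $\gamma\otimes P_W$. Fubini's theorem gives $p\le4\exp(-c\varepsilon\omega^2/\Delta^2)$. The data processing inequality gives
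$$q\log(1/p)\le\mathcal I+\log2 .$$
This proves the first assertion when $\varepsilon\omega^2/\Delta^2$ exceeds a constant. Otherwise the assertion is trivial.

For the second assertion, condition $(g,\beta)$ in Theorem 6(b) on collapse. The divergence from the original product law is at most $C(1+\omega^2/\Delta^2)$. Replacing the original law of $\beta$ by its new marginal in the reference measure can only decrease the divergence. ∎

## V. Discussions and Conclusions

In [1] and [2], the mean width determines how wide a layer must be for distances to concentrate. We have shown that it also determines whether a class-aware random network exists. For classes with $\omega\ll\Delta$, a data-independent neuron achieves the behavior sought in [1] in its strongest form. For $\omega\gg\Delta$, the negative conclusion of [2] holds to leading order for every map placed after the Gaussian layer, and a wide linear projection is already asymptotically optimal.

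Corollary 7 shows that, for well-separated classes of large mean width, the attainable ratio does not grow gradually with the information supplied. If $\mathcal I=o(\omega^2/\Delta^2)$ and both $R$ and $\omega/\Delta$ tend to infinity, the ratio stays below $(1+o(1))R$ with probability tending to one. With $\mathcal I$ of order $\omega^2/\Delta^2$, it can be infinite.

The results have three limits.

1. They concern extreme distances. They do not exclude tightening most of a class while leaving outliers, and they are consistent with the linear separability results of [10], [11].
2. The input must enter through a dense Gaussian matrix, and each point must be processed separately. Convolutional first layers and statistics computed across a batch are not covered.
3. For bounded $R$, Theorem 1 limits the improvement only to an absolute factor. We do not know the optimal order of the term $C\sqrt R$, or the exact constant in the information threshold.

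## References

[1] R. Giryes, G. Sapiro, and A. M. Bronstein, "Deep neural networks with random Gaussian weights: A universal classification strategy?" *IEEE Trans. Signal Process.*, vol. 64, 2016.

[2] T. C. Gulcu and A. Güngör, "Comments on 'Deep neural networks with random Gaussian weights: A universal classification strategy?'" arXiv:1901.02182.

[3] Y. Xia and H. Zhou, "The optimal condition number for ReLU function," arXiv:2504.12194.

[4] I. Nachum, J. Hązła, M. Gastpar, and A. Khina, "A Johnson–Lindenstrauss framework for randomly initialized CNNs," arXiv:2111.02155.

[5] I. J. Schoenberg, "Positive definite functions on spheres," *Duke Math. J.*, vol. 9, 1942.

[6] A. Daniely, R. Frostig, and Y. Singer, "Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity," in *Proc. NIPS*, 2016.

[7] R. Motwani, A. Naor, and R. Panigrahy, "Lower bounds on locality sensitive hashing," arXiv:cs/0510088.

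[8] R. O'Donnell, Y. Wu, and Y. Zhou, "Optimal lower bounds for locality sensitive hashing (except when q is tiny)," arXiv:0912.0250.

[9] A. S. Bandeira, D. G. Mixon, and B. Recht, "Compressive classification and the rare eclipse problem," arXiv:1404.3203.

[10] S. Dirksen, M. Genzel, L. Jacques, and A. Stollenwerk, "The separation capacity of random neural networks," arXiv:2108.00207.

[11] Y. Liu and J. Yang, "Two-layer random ReLU networks can separate disjoint classes," arXiv:2611.04211.

[12] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[13] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[14] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[15] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[16] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

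[17] J. Neeman, "A multidimensional version of noise stability," *Electron. Commun. Probab.*, vol. 19, 2014.

[18] R. Eldan, "A two-sided estimate for the Gaussian noise stability deficit," *Invent. Math.*, vol. 201, 2015.

[19] V. Papyan, X. Y. Han, and D. L. Donoho, "Prevalence of neural collapse during the terminal phase of deep learning training," *Proc. Natl. Acad. Sci. USA*, vol. 117, 2020.

[20] M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni, "Locality-sensitive hashing scheme based on p-stable distributions," in *Proc. Symp. Computational Geometry*, 2004.
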